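# Optimal scenario discarding: the risk of one cost level controls the risks of all cost levels

Claude

*Autonomous unpublished manuscript*

***Abstract*— Carè, Garatti and Campi showed that the risks of the empirical costs of a convex min-max scenario solution in $d$ variables behave, from rank $d+1$ on, like those of a validation sample. We study the global minimizer of the $(k+1)$-th largest of $N$ empirical costs, with ties broken in a fixed order. For $k\le N/2$, and without convexity or any complexity assumption, we prove that every bounded-difference statistic of the training sample obeys the Chernoff bound of a validation sample. The correction depends only on $k$ and on the optimism of the one cost level that was optimized. Any upper bound on the risk of that level therefore yields two-sided Dirichlet bands for all levels. For convex costs in $d$ variables, and for arbitrary costs on at most $e^d$ decisions, the training sample can be coupled with a sample independent of the decision that differs from it in $O(\sqrt{kd}+d)$ scenarios on average. This order is sharp for $4\le d\le k\le N/3$.**

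***Index Terms*— Scenario approach, discarded scenarios, value-at-risk, distribution-free certification.**

## I. INTRODUCTION

Let $f(x,\delta)$ be the cost of a decision $x\in\mathscr X$ when an uncertain parameter takes the value $\delta$. The law of $\delta$ is unknown, and $N$ i.i.d. scenarios $\delta^{(1)},\dots,\delta^{(N)}$ are available. Write $l_1(x)\ge\dots\ge l_N(x)$ for the sorted values $f(x,\delta^{(i)})$. For an integer $0\le k<N$, consider

$$\min_{x\in\mathscr X}\ l_{k+1}(x).\tag{1}$$

The case $k=0$ is min-max optimization. For $k>0$, the $k$ scenarios whose removal helps most are discarded. This is empirical value-at-risk minimization, and least median of squares is a special case. Let $x^*$ be the solution and $l_j^*=l_j(x^*)$. The risk of $l_j^*$ is the probability that a new scenario costs more than $l_j^*$.

The user wants all these risks, because together they describe the distribution of the cost to be paid. Carè, Garatti and Campi [1], [2] gave an exact answer for $k=0$, $f$ convex in $x\in\mathbb R^d$ and non-degenerate costs: the risks of $l^*_{d+1},\dots,l^*_N$ are distributed as the corresponding uniform order statistics. Optimizing thus spends $d$ ranks, and the rest of the sample still serves for validation. This relies on the solution being unaffected by the removal of any scenario other than at most $d+1$ support scenarios. For $k>0$ that is false, since any retained scenario may be needed to rule out a competing choice of discards.

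The sampling-and-discarding theory [3], [4], [5], [6] bounds the risk of the single level $l^*_{k+1}$. Other levels can be reached in two ways.

- The post-design theory of Carè, Campi and Garatti [7] uses the size of a sub-list that reproduces the decision. For (1) this size exceeds $k$. Its upper bounds then stay above $k/N$, and its general two-sided interval is at least that wide.
- One can take a union bound over the possible solutions, as in sample compression [8]. For convex costs this locates the cost distribution within $O(\sqrt{d\ln N/N})$, so that the dimension multiplies the statistical error.

We show that a different principle holds. *A solution of (1) cannot overfit any bounded-difference statistic by much more than it overfits the level it optimizes.* This is true problem by problem and sample by sample, for $k\le N/2$, and it needs no convexity. For convex costs it gives the error

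$$O\Big(\frac{\sqrt{kd}+d}{N}+\frac1{\sqrt N}\Big)$$

for the whole cost distribution. The dimension is now paired with the number of discarded scenarios instead of the sample size.

*Structure of the Paper*

Section II states the results and discusses their use. Section III gives an example showing sharpness, and Section IV contains the proofs.

## II. MAIN RESULT

Fix a total order on $\mathscr X$. Measurability is assumed throughout.

*Condition 1:* For every nonempty finite list of scenarios, the min-max problem has a solution, and one of its solutions comes first in the fixed order. ∗

Problem (1) is a minimum of finitely many min-max problems. It therefore also has a first solution, which we take as $x^*$.

To handle equal costs, attach to each scenario an independent mark $u$, uniform on $[0,1]$. Write $\omega=(\delta,u)$, let $\mathbb P$ be its law, and let $S=(\omega_1,\dots,\omega_N)$ be the training sample. The pairs $c(x,\omega)=(f(x,\delta),u)$ are compared lexicographically. The marks do not affect $x^*$.

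*Definition 1 (Risks):* Let $T_x(\omega)=\mathbb P\{\omega':c(x,\omega')>c(x,\omega)\}$. The risks $R_1\le\dots\le R_N$ are the sorted values $T_{x^*}(\omega_i)$. ∗

The probability that $l_j^*$ is exceeded is at most $R_j$, with equality if the cost has no atom at $l_j^*$. For fixed $x$, the variable $T_x(\omega)$ is uniform. A validation sample would therefore produce uniform order statistics $U_1\le\dots\le U_N$, whose law is the ordered Dirichlet law.

*Definition 2 (Optimism):* The optimism of the optimized level is $\Gamma=\max\{NR_{k+1}-k,\,0\}$. ∗

Let $z^*=(l^*_{k+1},x^*,\theta^*)$, where $(l^*_{k+1},\theta^*)$ is the $(k+1)$-th largest of the pairs $c(x^*,\omega_i)$. A real function $F(z,S)$ is a *bounded-difference statistic* if, for each $z$, replacing one scenario of $S$ changes it by at most $1$. Its dependence on $z$ is arbitrary.

**Theorem 1:** Let Condition 1 hold, $k\le N/2$ and $0<\lambda\le1/50$. Let $F$ be a bounded-difference statistic, and put $\Phi(z)=\mathbb E\,e^{\lambda F(z,S')}$, where $S'$ has law $\mathbb P^N$. Then

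$$\mathbb E\left[\frac{e^{\lambda F(z^*,S)}}{\Phi(z^*)}\,e^{-24\lambda\Gamma-24\lambda^2k}\right]\le5.\tag{2}$$
∗

For a validation sample, the ratio in (2) has mean one. The only trace of the optimization problem is the single number $\Gamma$. The first consequence extends the Dirichlet bands of [1].

*Corollary 1:* Let Condition 1 hold and $k\le N/2$. Let $t>0$ and $\beta=e^{-t}$, and suppose that $\underline\varepsilon_j\le U_j\le\overline\varepsilon_j$ holds for all $j$ with probability at least $1-\beta$. Let $m_0\ge\max\{t,\sqrt{kt}\}$, and let $m\ge50m_0$ be an integer. Then

$$\mathbb P^N\{\underline\varepsilon_{j-m}\le R_j\le\overline\varepsilon_{j+m}\ \text{for all }j\}\ \ge\ 1-\mathbb P^N\{\Gamma>m_0\}-10\,\beta^{\,1-25m_0/m},$$

where $\underline\varepsilon_j=0$ for $j<1$ and $\overline\varepsilon_j=1$ for $j>N$. ∗

Let $H$ and $\widehat H$ be the true and the empirical distribution function of the cost $f(x^*,\delta)$.

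*Corollary 2:* Let Condition 1 hold, $k\le N/2$, $t>0$ and $\varepsilon\in[0,1]$. With probability at least $1-5e^{-t}$,

$$N\sup_l|\widehat H(l)-H(l)|\le1.3\sqrt N+\sqrt{t(N/2+96k)}+50t+24\Gamma.\tag{3}$$

With probability at least $1-10e^{-t}$,

$$\big|\#\{j:R_j\le\varepsilon\}-N\varepsilon\big|\le2\sqrt{t(N\varepsilon+24k)}+50t+24\Gamma.\tag{4}$$
∗

The next result exhibits a validation sample almost entirely contained in the training sample. Let $K'$ be binomial with parameters $(N,R_{k+1})$ given $S$. It counts the exceedances of the optimized level among $N$ fresh scenarios. Put $g_{N,k}=\mathbb E|K'-k|$, with $g_{k,k}=g_{N,-1}=0$.

**Theorem 2:** Let Condition 1 hold and $0\le k<N$. There is a joint law of two samples $S,S'$, each with law $\mathbb P^N$, such that $S'$ is independent of the solution $z^*$ computed from $S$, and the number $M$ of positions at which they differ satisfies

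$$\mathbb EM\le g_{N,k}+g_{N-1,k}+g_{N-1,k-1}+1.$$

In particular, $U_{j-M}\le R_j\le U_{j+M}$ for all $j$, where the $U_j$ are uniform order statistics independent of $x^*$, extended by $0$ and $1$ outside $1,\dots,N$. Every joint law with these marginals and this independence has $\mathbb EM\ge g_{N,k}$. ∗

The bounds become distribution-free under the following condition.

*Condition 2:* For some $d\ge1$, one of the following holds:

(a) $\mathscr X\subseteq\mathbb R^d$ is convex and lexicographically ordered, and $f$ is convex in $x$;

(b) $\mathscr X$ has at most $e^d$ elements. ∗

**Theorem 3:** Let Conditions 1 and 2 hold, and put $\rho=\sqrt{kd}+d$. There is an absolute constant $C$ such that the coupling of Theorem 2 has $\mathbb EM\le C\rho$. If also $k\le N/2$, $t\ge1$ and $1\le j\le N$, then each of the inequalities

$$\sup_l|\widehat H(l)-H(l)|\le C\Big(\frac\rho N+\sqrt{\frac tN}\Big),\qquad |NR_j-j|\le C\big(\rho+\sqrt{(j+k)t}+t\big)$$

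holds with probability at least $1-e^{-t}$. Moreover, Corollary 1 applies with $m_0=C(\rho+\sqrt{kt}+t)$ and $\mathbb P^N\{\Gamma>m_0\}\le\beta$. ∗

### A. Practical use of the theorems

*Post-experiment analysis*

Suppose that the user has an upper confidence bound on $R_{k+1}$, from any source. Substituting it into $\Gamma$ in (3) gives a band for the whole cost distribution, and the two failure probabilities add. The bound on $R_{k+1}$ may depend on the data, because (3) holds sample by sample. Other properties of $x^*$, such as a second performance index, are treated by changing $F$.

*Experiment design*

Under Conditions 1 and 2, let a fraction $\alpha\le1/2$ of the scenarios be discarded, and let $\beta\le1/e$. Accuracy $\eta$ for the whole cost distribution, with confidence $1-\beta$, is reached with

$$N=O\Big(\frac{\alpha d+\ln(1/\beta)}{\eta^2}+\frac d\eta\Big).$$

The term $d/\eta^2$ of the union bound appears only when a constant fraction is discarded.

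### B. Some theoretical properties

*A polynomial gain*

Take arbitrary costs on $\{0,1\}^d$, with $d=k=\sqrt N$. A union bound locates $H$ within $O(N^{-1/4})$. Theorem 3 gives $O(N^{-1/2})$, the order obtained from $N$ fresh scenarios.

*The Kolmogorov limit*

Under Conditions 1 and 2, suppose that $\rho=o(\sqrt N)$. The empirical distributions of the $R_j$ and of the $U_j$ in Theorem 2 differ by at most $M/N$. Hence the normalized Kolmogorov–Smirnov statistic of the risks has its classical limit law.

*Scope*

The results concern the global solution of (1), and not greedy discarding. The constants are not optimized. For convex problems with $k=0$, the exact law of [1] is sharper. For ranks $j$ far below $k$, a union bound can be sharper.

*Origin of the methods*

Theorem 1 combines a change of measure with a monotone comparison in the spirit of Holley [9]. Theorem 2 couples two resampling dynamics, as in Stein's method [10], and uses the leave-one-out argument of the sampling lemma [11]. Theorem 3 also needs Lemma 1 below, which is the one-level bound of [3] without its logarithm, for optimal discarding. We prove that lemma by chaining and the random sampling arguments of [11], [12]. The contribution of this paper is the passage from one level to all of them.

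## III. EXAMPLE

We adapt a standard lower-bound construction of learning theory [13] to show that $\rho$ cannot be reduced.

*Problem formulation*

Let $4\le d\le k\le N/3$, and let $\mathscr X=[-1,1]^d$ or $\{-1,1\}^d$. Put $y=2k+\lfloor\sqrt{kd}/4\rfloor\le N$. With probability $y/N$ a scenario is *active*: it is a uniform pair $(i,\sigma)\in\{1,\dots,d\}\times\{-1,1\}$, with cost $(1+\sigma x_i)/2$. Otherwise its cost is $0$. Conditions 1 and 2 hold, and every $x$ has positive cost with probability at least $y/(2N)$.

*Bounding the risks*

With probability at least $1/2$, at most $y$ scenarios are active, since $y$ is a median of their number [14]. Complete them to $y$ independent active scenarios, and let $\Sigma\in\mathbb R^d$ be the sum of the corresponding vectors $\sigma e_i$. Some vertex $x$ has at most $(y-\|\Sigma\|_1)/2$ positive costs.

Each coordinate of $\Sigma$ has second moment $\mu=y/d\ge1$ and fourth moment at most $4\mu^2$. Hölder's inequality gives $\mathbb E\|\Sigma\|_1\ge\sqrt{yd}/2$, while $\mathbb E\|\Sigma\|_1^2\le yd$. By the Paley–Zygmund inequality, $\|\Sigma\|_1\ge\sqrt{yd}/4\ge y-2k$ with probability at least $1/16$.

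Thus, with probability at least $1/32$, we have $l^*_{k+1}=0$ and

$$NR_{k+1}\ge y/2\ge k+\sqrt{kd}/16.$$

On this event $|\widehat H(0)-H(0)|\ge\sqrt{kd}/(16N)$. Moreover, every coupling as in Theorem 2 has $\mathbb EM\ge g_{N,k}\ge\sqrt{kd}/512$. Since $\rho\le2\sqrt{kd}$ here, the order $\rho$ is sharp.

## IV. PROOFS

### A. Two invariance properties

Order the triples $z=(l,x,\theta)\in\mathbb R\times\mathscr X\times[0,1]$ lexicographically. Say that $\omega$ *violates* $z$ if $c(x,\omega)>(l,\theta)$. Add a least element $\bot$, violated by every scenario. Let $V(z)$ be the probability of violation, and let $K_z(S)$ be the number of violators in a list $S$.

Define $z_k(S)$ as the least $z$ with $K_z(S)\le k$. It equals $\bot$ if $S$ has at most $k$ elements, and otherwise it is the triple $z^*$ of Section II. Thus $V(z^*)=R_{k+1}$. When the marks are distinct, $K_{z^*}(S)=k$.

The equality $z_k(S)=z$ means that $z$ has at most $k$ violators and that every smaller element has more than $k$. It therefore implies:

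- **(P1)** After a scenario that does not violate $z$ is added, $z_k$ still equals $z$.
- **(P2)** After a scenario that violates $z$ is deleted, $z_{k-1}$ equals $z$.

### B. Proof of Theorem 1

The idea is that tilting the sample by $e^{\lambda F}$ can be undone by a few operations of types (P1) and (P2). Put $n=N-k$ and $\mathcal K=\{K_{z^*}(S)=k\}$.

*Step 1: reduction to finite support.* It suffices to prove (2) for finitely supported laws of $\omega$, with the expectation restricted to $\mathcal K$ and with $V(z^*)$ in place of $R_{k+1}$.

To see this, apply that statement to the empirical law of a large i.i.d. pool drawn from $\mathbb P$, and average over the pool. As the pool grows, the sample uses $N$ distinct members with probability tending to one. In that case it has law $\mathbb P^N$, and $\mathcal K$ holds almost surely.

Given the sample, the other members of the pool are i.i.d. By the law of large numbers for bounded U-statistics, the pool versions of $V(z^*)$ and $\Phi(z^*)e^{-\lambda F(z^*,S)}$ converge in probability to their versions under $\mathbb P$. The second quantity lies in $[e^{-\lambda N},e^{\lambda N}]$. The integrand in (2) is a bounded continuous function of the two, so the inequality passes to the limit.

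From now on the support is finite, and $z^*$ takes finitely many values.

*Step 2: undoing the tilt.* Fix $z$ with $v=V(z)\le3/4$ and $\mathbb P^N\{K_z=k\}>0$. Let $P_1$ and $P_0$ be the laws of a scenario conditioned to violate, and not to violate, $z$. If $v=0$, then $k=0$ and $P_1$ is not needed. Put

$$\Phi_j(z)=\mathbb E\big[e^{\lambda F(z,S')}\mid K_z(S')=j\big],\qquad \pi_z(k',n')=\mathbb P^{k'+n'}\{z_{k'}=z\mid K_z=k'\}.$$

Let $Q$ be the law with density $e^{\lambda F(z,\cdot)}/\Phi_k(z)$ with respect to $\mathbb P^N(\cdot\mid K_z=k)$.

Let $r$ be binomial with parameters $(k,1-e^{-\lambda})$. Independently, let $s$ be the number of failures before the $(N+1)$-th success in trials with success probability $e^{-2\lambda}$. These laws do not depend on $z$. We claim that

$$Q\{z_k=z\}\le\mathbb E\,\pi_z(k-r,n+s).\tag{5}$$

Condition $Q$ on the positions of the violators. Reveal the $k$ violators first, and then the $n$ other scenarios. Each has a conditional density $q$, given its predecessors, with respect to $P_1$ or $P_0$. Any two values of $q$ have ratio at most $e^\lambda$, and $q$ has mean one. Hence $e^{-\lambda}\le q\le e^\lambda$.

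To generate the violators, take i.i.d. draws $\omega^1_1,\dots,\omega^1_k$ from $P_1$ and independent coins with heads probability $e^{-\lambda}$. On heads, use $\omega_i^1$ as the $i$-th violator. On tails, draw it from the residual density $(q-e^{-\lambda})/(1-e^{-\lambda})$. Let $r$ count the tails.

To generate the other scenarios, take an i.i.d. stream $\omega^0_1,\omega^0_2,\dots$ from $P_0$ and independent uniform variables $\tau_1,\tau_2,\dots$. Accept $\omega^0_i$ as the next scenario if $\tau_i\le e^{-\lambda}q(\omega_i^0)$, and stop after $n$ acceptances. This is rejection sampling from the required densities. Call $i$ a success if $\tau_i\le e^{-2\lambda}$, and define $s$ accordingly. Until the procedure stops, every success is accepted. All accepted scenarios therefore lie among $\omega^0_1,\dots,\omega^0_{n+s}$.

Form a list from the $\omega_i^1$ that received heads and from $\omega^0_1,\dots,\omega^0_{n+s}$. The pair $(r,s)$ depends only on the coins and the $\tau_i$. Given $(r,s)$, this list has law $P_1^{k-r}\otimes P_0^{n+s}$. It arises from the generated sample by deleting $r$ violators and adding $s$ non-violators. By (P1) and (P2), if the generated sample has $z_k=z$, then the new list has $z_{k-r}=z$. This proves (5).

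*Step 3: summing over decisions.* On $\mathcal K$, put $L=e^{\lambda F(z^*,S)}/\Phi_k(z^*)$. By (5),

$$\begin{aligned}\mathbb E[L;\mathcal K,\,z^*=z]&=\tbinom Nkv^k(1-v)^n\,Q\{z_k=z\}\\&\le\mathbb E\Big[W_{r,s}(v)\,\mathbb P^{N-r+s}\{z_{k-r}=z,\ K_z=k-r\}\Big],\end{aligned}$$

where

$$W_{r,s}(v)=\frac{\binom Nk}{\binom{N-r+s}{k-r}}\,\frac{v^r}{(1-v)^s}.$$

This weight is nondecreasing in $v$. For fixed $(r,s)$, the events in braces are disjoint as $z$ varies. Consequently, for every $v\in[0,3/4]$,

$$\mathbb E[L;\mathcal K,\,V(z^*)\le v]\le\mathbb E\,W_{r,s}(v).\tag{6}$$

The optimization problem no longer appears on the right.

*Step 4: evaluating the weight.* We have

$$\frac{\binom Nk}{\binom{N-r+s}{k-r}}=\frac{\binom{n+s}s}{\binom{N+s}s}\prod_{i=0}^{r-1}\frac{N+s-i}{k-i}\le\frac{\binom{n+s}s}{\binom{N+s}s}\,(N+s)^r\frac{(k-r)!}{k!}.$$

Put $a=e^\lambda-1$ and $p=1-e^{-2\lambda}$. Averaging over $r$ gives

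$$\mathbb E_r\Big[((N+s)v)^r\tfrac{(k-r)!}{k!}\Big]\le e^{-\lambda k+a(N+s)v}.$$

The value $s$ has probability $\binom{N+s}sp^s(1-p)^{N+1}$. Summing the negative binomial series gives

$$\mathbb EW_{r,s}(v)\le e^{-3\lambda k+aNv}(1-\eta)^{-(n+1)},\qquad\eta=(e^{2\lambda}-1)\Big(\frac{e^{av}}{1-v}-1\Big).$$

For $\lambda\le1/50$ and $v\le3/4$, we have $a\le\lambda(1+\lambda)$ and

$$\eta\le2\lambda(1+1.1\lambda)^2\frac v{1-v}\le6.3\lambda.$$

So the series converges, and

$$-\ln(1-\eta)\le\eta(1+\eta)\le2\lambda(1+10\lambda)\frac v{1-v}.$$

Put $\gamma=Nv-k$. Since $nv/(1-v)=k+\gamma/(1-v)$ and $v/(1-v)\le3$,

$$\ln\mathbb EW_{r,s}(v)\le0.15+21\lambda^2k+\lambda\gamma\Big(1+\lambda+\frac{2(1+10\lambda)}{1-v}\Big).$$

The last bracket lies in $[3,11]$. Write $\gamma^*=NV(z^*)-k$ and $\mathcal G=\mathcal K\cap\{V(z^*)\le3/4\}$. By (6), for every real $\gamma$,

$$\mathbb E[L;\mathcal G,\,\gamma^*\le\gamma]\le e^{0.15+21\lambda^2k}\cdot\begin{cases}e^{3\lambda\gamma},&\gamma<0,\\ e^{11\lambda\gamma},&\gamma\ge0.\end{cases}\tag{7}$$

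For $\gamma>3N/4-k$, this follows by using $v=3/4$.

*Step 5: conclusion.* The laws $\mathbb P^N(\cdot\mid K_z=j)$ and $\mathbb P^N(\cdot\mid K_z=k)$ can be coupled so as to differ in $|j-k|$ positions. Hence $\Phi_j\ge e^{-\lambda|j-k|}\Phi_k$, and Jensen's inequality gives

$$\Phi(z)\ge\Phi_k(z)\exp\big(-\lambda\,\mathbb E|K_z(S')-k|\big).$$

At $z=z^*$, the expectation over $S'$ in this exponent is at most

$$|\gamma^*|+\sqrt{NV(z^*)}\le|\gamma^*|+\sqrt k+\Gamma+1/4.$$

On $\mathcal G$, the integrand in (2) is therefore at most

$$L\,\varphi(\gamma^*)\,e^{\lambda\sqrt k+\lambda/4-24\lambda^2k},\qquad\varphi(\gamma)=\begin{cases}e^{-\lambda\gamma},&\gamma<0,\\ e^{-22\lambda\gamma},&\gamma\ge0.\end{cases}$$

Write $\varphi(\gamma^*)=\int_{\gamma^*}^\infty(-\varphi')$ and apply (7). The contribution of $\mathcal G$ is at most

$$e^{0.15+\lambda/4+\lambda\sqrt k-3\lambda^2k}\Big(\int_{-\infty}^0\lambda e^{2\lambda\gamma}d\gamma+\int_0^\infty22\lambda e^{-11\lambda\gamma}d\gamma\Big)\le2.5\,e^{0.24}<4,$$

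because $\lambda\sqrt k-3\lambda^2k\le1/12$.

If $V(z^*)>3/4$, then $\Gamma>N/4$ and $e^{\lambda F}/\Phi\le e^{\lambda N}\le e^{4\lambda\Gamma}$. The integrand is then at most $1$. Adding the two contributions proves (2). ∎

### C. Proofs of the corollaries

For Corollary 1, count how many of the values $T_x(\omega_i)$ must be changed for their order statistics to lie in the band. Let $F$ be the minimum of this count and $m$. It is a bounded-difference statistic, and $F(z^*,S)<m$ implies the shifted inequalities.

Take $\lambda=t/m\le1/50$. Then $\Phi\le1+\beta e^{\lambda m}=2$. On $\{F=m,\ \Gamma\le m_0\}$, the integrand in (2) is at least

$$\tfrac12\exp\big(t-24tm_0/m-24t^2k/m^2\big)\ge\tfrac12\exp\big(t-25tm_0/m\big).$$

Markov's inequality gives the claim.

For Corollary 2, suppose that $\ln\Phi(z)\le\lambda\mu+\lambda^2\sigma^2$ for all $z$ and all $0<\lambda\le1/50$. Apply Markov's inequality to (2) with $\lambda=\min\{1/50,\sqrt{t/(\sigma^2+24k)}\}$. With probability at least $1-5e^{-t}$,

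$$F(z^*,S)\le\mu+2\sqrt{t(\sigma^2+24k)}+50t+24\Gamma.$$

For (3), let $F$ be $N$ times the Kolmogorov distance between the empirical and true cost distributions at $x$. The Dvoretzky–Kiefer–Wolfowitz inequality [15] allows $\mu=1.3\sqrt N$, and the bounded-difference inequality [16] allows $\sigma^2=N/8$.

For (4), take $F=\pm(\#\{i:T_x(\omega_i)\le\varepsilon\}-N\varepsilon)$, with $\mu=0$ and $\sigma^2=N\varepsilon$. ∎

### D. Proof of Theorem 2

Start from a sample with law $\mathbb P^N$ and solution $z$. Label each position according to whether its scenario violates $z$. Independently for each $i$, draw a proposal $\tilde\omega_i$ from $\mathbb P$ conditioned on having the label of position $i$. If that label has probability zero, put $\tilde\omega_i=\omega_i$.

For $i=1,\dots,N$ in turn, replace $\omega_i$ by $\tilde\omega_i$ if this leaves $z_k$ equal to $z$. Otherwise *reject* the proposal. Let $S$ be the final list. Its solution is still $z$, and the labels are unchanged.

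*Each step preserves the law $\mathbb P^N$.* Where the label has positive probability, the current list and the proposal have the following density with respect to $\mathbb P^{N+1}$: the indicator that the two labels agree, divided by the probability of that label. The acceptance event is invariant under exchanging $\omega_i$ and $\tilde\omega_i$. On that event the exchange preserves the solution and the label, and hence the density. The claim follows by induction on $i$.

*Rejection probabilities.* At step $i$, let $S_{-i}$ be the current list without position $i$. Write $v_{N-1,j}=\mathbb EV(z_j(S_{-i}))$.

Position $i$ is a non-violator with probability $1-k/N$. If $\omega_i$ does not violate $z_k(S_{-i})$, then (P1) shows that it is a non-violator of $z=z_k(S_{-i})$ and that its proposal is accepted. This event has probability $1-v_{N-1,k}$. So the probability that $i$ is a non-violator and its proposal is rejected is at most $v_{N-1,k}-k/N$.

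For violators, assume $k\ge1$ and let $y=z_{k-1}(S_{-i})$. By (P2), position $i$ is a violator exactly when $\omega_i$ violates $y$ and the full list has solution $y$. Let $\pi\le V(y)$ be the conditional probability of this event given $S_{-i}$. Then $\mathbb E\pi=k/N$. The conditional probability that $i$ is a violator and its proposal is rejected is

$$\pi\big(1-\pi/V(y)\big)\le V(y)-\pi,$$

with the left side read as zero if $V(y)=0$. Its mean is at most $v_{N-1,k-1}-k/N$.

Finally, Jensen's inequality gives $Nv_{N-1,k}-k\le g_{N-1,k}+1$ and $Nv_{N-1,k-1}-k\le g_{N-1,k-1}$. The expected number of rejections is thus at most $g_{N-1,k}+g_{N-1,k-1}+1$.

*The validation sample.* Given $z$, the violator positions form a uniform $k$-subset. Draw $K'$ from the binomial law with parameters $(N,V(z))$. In the list of proposals, switch the labels of $|K'-k|$ uniformly chosen positions of the appropriate class, so as to have $K'$ violators. Redraw those entries from the corresponding conditional law. All entries with a label of probability zero are replaced in this step.

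The resulting list $S'$ has law $\mathbb P^N$ given $z$. It differs from $S$ only at rejections and at the $|K'-k|$ switched positions. This proves the upper bound.

The $U_j$ are the sorted values of $T_{x^*}$ on $S'$, and changing $M$ entries moves each rank by at most $M$. For the lower bound, every admissible coupling has $M\ge|K_{z^*}(S')-k|$, whose mean is $g_{N,k}$. ∎

### E. Proof of Theorem 3

Below, $C$ denotes absolute constants whose value may change.

*Lemma 1:* Under Conditions 1 and 2, for all $0\le k<N$ and $t\ge0$,

$$\mathbb P^N\big\{|NR_{k+1}-k|>C\big(\sqrt{k(d+t)}+d+t\big)\big\}\le e^{-t}.$$
∗

The theorem follows from the lemma. Integrating the tail gives

$$g_{N,k}\le\mathbb E|NR_{k+1}-k|+\mathbb E\sqrt{NR_{k+1}}\le C\rho,$$

and hence $\mathbb EM\le C\rho$. The lemma also gives the stated $m_0$.

Substituting the lemma into (3) bounds $\sup|\widehat H-H|$. The term $t/N$ is absorbed when $t\le N$, and the claim is trivial otherwise.

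For $R_j$, use (4) at $N\varepsilon=j\pm y$, where $y$ is a large multiple of $\rho+\sqrt{(j+k)t}+t$. The count is at least $j$ at the upper point and less than $j$ at the lower one, so $|NR_j-j|\le y$. Points outside $[0,1]$ need no argument. Replacing $t$ by $t+4$ absorbs the factors in front of $e^{-t}$.

*Proof of Lemma 1.* In case (b), fix $x$. The $(k+1)$-th smallest of the $T_x(\omega_i)$ is a uniform order statistic $U$. For $h\ge1$, Bernstein's inequality gives $|NU-k|\le C(\sqrt{kh}+h)$ with probability at least $1-2e^{-h}$. Take $h=d+t+1$ and a union bound over $x$.

In case (a), fix a real $D\ge d+2$ and a list $\Omega$ of $2N$ scenarios. Subsets of $\Omega$ are sets of indices. Let $A_z\subseteq\Omega$ be the set of violators of $z$. For $E\subseteq\Omega$, let $Z_E=\{z_0(B):B\subseteq E\}$.

*Bases.* Every $E$ contains a set $B$ with $|B|\le D$ and $z_0(B)=z_0(E)$. This is trivial for $E=\emptyset$. Otherwise, apply Helly's theorem in $\mathbb R^{d+1}$ to the epigraphs of the costs and to the convex set of pairs $(l,x)$ lexicographically below the optimum. At most $d+1$ scenarios determine $(l,x)$, and one more determines $\theta$.

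We need three consequences. A *$p$-sample* keeps each element independently with probability $p$.

(i) *At most $(e(1+m/D))^D$ elements of $Z_E$ have at most $m$ violators in $E$.*

Take $p=D/(m+D)$. A $p$-sample of $E$ returns any given such element if it contains a basis of that element and avoids its violators. This has probability at least $p^D(1-p)^m\ge p^De^{-D}$. These events are disjoint.

(ii) *The solution $z_0$ of a $p$-sample of $E$ has on average at most $D/p$ violators in $E$.*

The mean equals $(1-p)/p$ times the mean number of sampled elements whose deletion changes the solution. All such elements lie in a basis.

(iii) *Let $h\ge4D$, and let $\mathcal C\subseteq Z_\Omega$ be nonempty, with $|A_z|\le m$ on $\mathcal C$. There is a map $z\mapsto z'$ from $\mathcal C$ to $Z_\Omega$ with $z'\le z$ and $|A_{z'}\setminus A_z|\le h$, whose image has at most $(1+\log_2|\mathcal C|)(e(1+16m/h))^D$ elements.*

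Let $E$ be a $p$-sample of $\Omega$ with $p=4D/h$, and put $z'=z_0(E\setminus A_z)\le z$. By (ii) and Markov's inequality, with probability at least $1/2$ both $|A_{z'}\setminus A_z|\le h$ and $|E\cap A_z|\le4pm$ hold. In that case $z'$ has at most $16Dm/h$ violators in $E$. Some $E$ thus serves at least half of $\mathcal C$, and (i) bounds the number of resulting $z'$. Repeat on the remainder.

*Symmetrization.* Split $\Omega$ into $N$ pairs. Send one member of each pair to $S$ and the other to $S'$, independently and at random. Put $Y(A)=|A\cap S'|-|A\cap S|$. Hoeffding's inequality gives

$$\Pr\big\{|Y(A)-Y(B)|>2\sqrt{h\,|A\triangle B|}\big\}\le2e^{-h}.\tag{8}$$

The solution $z^*=z_k(S)$ equals $z_0(S\setminus A_{z^*})$, so it belongs to $Z_\Omega$.

Let $m=4D\,2^J$, where $J$ is the least integer for which $m\ge\max\{4k,160D\}$. By (i), at most $e^{j/32+4D}$ elements of $Z_\Omega$ have $|A_z|=j$. If $j>m$ and such an element is $z^*$, then $Y(A_z)>j/2$. By (8), this has probability at most $2e^{-j/16}$. Summing over $j$ shows that $|A_{z^*}|\le m$ except with probability $Ce^{-D}$.

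*Chaining.* Put $\mathcal C_0=\{z\in Z_\Omega:|A_z|\le m\}$, which we may assume nonempty. For $i=1,\dots,J$, let $\mathcal C_i$ be the image of $\mathcal C_{i-1}$ under (iii) with $h_i=4D\,2^i$. All the elements obtained have at most $3m$ violators. These sets do not depend on the split.

We claim that $\ln|\mathcal C_i|\le H_i:=10D(J-i+1)$. For $i=0$, this follows from (i). For $i\ge1$, put $q=J-i+1$. Then (iii) and induction give

$$\ln|\mathcal C_i|\le\ln(41Dq)+D\ln\big(e(1+48\cdot2^{q-1})\big)\le9Dq.$$

Apply (8) with $h=2H_{i-1}$ to every element of $\mathcal C_{i-1}$ and its image. Apply it with $h=2H_J$ to every element of $\mathcal C_J$ and the empty set. All these inequalities hold except with probability $Ce^{-D}$.

Follow the maps from $z^*$, and call the successive violator sets $A_0,\dots,A_J$. With $e_i=|A_{i-1}\triangle A_i|$, we obtain

$$|Y(A_{i-1})-Y(A_i)|\le\sqrt{8H_{i-1}e_i},\qquad|Y(A_J)|\le\sqrt{24mH_J}.$$

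Each element of the chain is at most $z^*$. Optimality of $z^*$ therefore gives $|A_i\cap S|\ge|A_0\cap S|$, which is equivalent to $|A_0|-|A_i|\le Y(A_0)-Y(A_i)$. Hence

$$\sum_{j\le i}e_j=|A_0|-|A_i|+2\sum_{j\le i}|A_j\setminus A_{j-1}|\le\sum_{j\le i}\Big(\frac{e_j}2+4H_{j-1}\Big)+4h_i.$$

It follows that $e_i\le8h_i+80D(J+1)^2$. Summing along the chain,

$$|Y(A_0)|\le C\sqrt{mD}\Big(1+\sum_{q\ge0}\sqrt{(q+2)2^{-q}}\Big)+CD(J+1)^{5/2}\le C\sqrt{mD}.$$

Now let $\Omega$ be i.i.d. Then $Y(A_0)=K'-k$ almost surely, and $m\le C(k+D)$. Thus $|K'-k|\le C(\sqrt{kD}+D)$ except with probability $Ce^{-D}$.

Given $S$, the binomial variable $K'$ has a median within $1$ of $NR_{k+1}$ [14]. So, for every $y\ge0$,

$$\Pr\{|NR_{k+1}-k|>y+1\}\le2\Pr\{|K'-k|>y\}.$$

Choosing $D=d+t+C$ completes the proof. ∎
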